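\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\Co}{\mathscr{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}
\title[A critical length for control with fading memory]{A Critical Length for Controlling the Future of Impulsive Neutral Heat Equations with Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Controllability to rest; Integro-differential equations; Neutral systems; Impulsive systems; Resolvent family}
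\subjclass[2020]{93B05; 45K05; 35R12; 30D15}

\begin{abstract}
We study an impulsive neutral heat equation with scalar sectorial analytic memory kernels and a bounded nonlinearity. We ask whether a control supported in an open set $\omega$ and switched off at time $T$ can keep the solution close to any prescribed function, for instance zero, on any bounded interval $[T,b]$. We attach to the kernels a length $\ell\in[0,\infty]$ and compare it with the largest distance $L$ from a point of the body to $\omega$. Suppose that the impulses act in $\omega$ and that a necessary nondegeneracy condition holds. If $L>\ell$, the answer is negative in every dimension. If $L<\ell$ and the body is an interval, it is positive. Each finite positive value of $\ell$ is attained by a completely monotone, exponentially decaying kernel for which this threshold is sharp in every bounded domain.
\end{abstract}
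\maketitle

\section{\textbf{Introduction}}

The present temperature does not describe the state of a body with fading memory. In the theories of Gurtin and Pipkin \cite{GP} and Nunziato \cite{Nu}, energy and flux are functionals of the thermal history, and the corresponding parabolic equation was analysed by Lunardi \cite{Lu}. Such a body can have temperature zero at one instant and then warm up by itself. To control it, one has to control what it does after the control has stopped.

Dos Santos, Henr\'iquez and Hern\'andez \cite{DS} constructed resolvent operators for neutral equations of this kind. Arora and Nandakumaran \cite{AN} used them to prove approximate controllability, and Gupta and Dabas \cite{GD} added impulses. These results, like those of \cite{BI,HP}, concern the temperature at a single instant. Exact steering to zero or to rest from a fixed region fails in general \cite{IP,GI}, although moving controls recover it for some kernels \cite{CZZ}. Observation at finitely many instants is studied in \cite{MWZ}. We know of no criterion that decides whether the body can be brought \emph{approximately} to rest from a fixed region.

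We address this question for the heat conduction case of the system in \cite{GD}:
\begin{equation}\label{P}
\begin{split}
\frac{\mathrm d}{\mathrm dt}\Big[x(t)+\int_{-\infty}^t g(t-\sigma)x(\sigma)\dd\sigma\Big]
&=\A x(t)+\int_{-\infty}^t\big[a(t-\sigma)\A+c(t-\sigma)\big]x(\sigma)\dd\sigma\\
&\qquad+u(t)+f(t,x_t),\qquad t>0,\ t\ne t_k,\\
x(t_k^+)-x(t_k)&=\mathrm D_kx(t_k)+\mathrm E_kv_k,\qquad k=1,\dots,m,\\
x_0&=\psi\in\mathfrak B.
\end{split}
\end{equation}
Here $\Omega\subset\mathbb R^d$ is bounded, open and connected, and $\A$ is the Dirichlet Laplacian in $\X=L^2(\Omega)$. The control $u$ takes values in $\U=L^2(\omega)\subset\X$, where $\omega\subset\Omega$ is open and nonempty. The kernels $g,a,c$ are real, $x_t=x(t+\cdot)$ is the history, $0=t_0<t_1<\dots<t_m$, $\mathrm D_k,\mathrm E_k\in\mathcal L(\X)$ and $v_k\in\X$. An impulse is \emph{local} if $\mathrm D_k$ and $\mathrm E_k$ map into $\U$. We write $q$ for the number of nonlocal impulses and put
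\[
L=\sup_{\xi\in\Omega}d_\Omega(\xi,\omega),
\]
where $d_\Omega$ is the distance measured along paths in $\Omega$.

We call \eqref{P} \emph{future controllable} if controls that stop at time $T$ can make the solution approximate any continuous function on any interval $[T,b]$. We define a \emph{critical length} $\ell\in[0,\infty]$ that depends only on the kernels. We assume that the kernels are sectorial analytic (H1), that a necessary nondegeneracy condition (H2) holds, and that $f$ is bounded (H3). The results are as follows.
\begin{enumerate}
\item If the impulses are local and $L>\ell$, then \eqref{P} is not future controllable, and the linear system is not even approximately controllable to rest. For arbitrary impulses this holds when $L>(q+1)\ell$ (Theorem \ref{neg}).
\item If $\Omega$ is an interval and $L<\ell$, then \eqref{P} is future controllable. For local impulses this settles the one-dimensional problem for all kernels satisfying (H1), except when $L=\ell$ (Theorem \ref{main}). Theorems \ref{wave} and \ref{any} give sufficient conditions in general domains.
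\item Every $\ell\in(0,\infty)$ is the critical length of a completely monotone, exponentially decaying kernel for which $L<\ell$ is sufficient in every bounded domain (Theorem \ref{ex}).
\end{enumerate}
Thus memory can give a parabolic equation a finite range of control. For the heat equation, $L$ affects only the cost of control, and for the wave equation it determines a waiting time \cite{LL}. Here no amount of time compensates for $L>\ell$. The kernels in the example of \cite{GD} realize the extreme cases $\ell=0$ and $\ell=\infty$.

The closest arguments known to us concern inverse problems for fractional diffusion. Kinash and Janno \cite{KJ} (see also \cite{Ja}) recover an unknown history from data on the whole domain when the transform of the kernel is not meromorphic. Lemma \ref{mode} is a version of their observation. Janno and Kian \cite{JK} recover a source with separated variables from later boundary data when the order is irrational, by continuing a Laplace transform around its branch point. We use that idea in Theorem \ref{any}. The use of wave controls in parabolic problems goes back to Russell \cite{Ru}.

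We first define $\ell$ and treat the linear system, then pass to the semilinear system, and finally compute $\ell$ in examples.

\section{\textbf{Preliminaries}}

We complexify $\X$ when needed, and $\langle v,w\rangle=\int_\Omega vw$ is bilinear. The distinct eigenvalues of $\A$ are $-\lambda_n<0$, with spectral projections $\Pi_n$. Eigenfunctions are real analytic, so none vanishes on $\omega$.

\subsection{Resolvent operator and mild solutions}
The following assumption holds throughout the paper.
\begin{enumerate}
\item[(H1)] The kernels $g,a,c$ are locally integrable on $[0,\infty)$ and Laplace transformable. Their transforms extend holomorphically to a sector $\Sigma=\{s:|\arg(s-s_0)|<\vartheta\}$, $\pi/2<\vartheta<\pi$, and tend to zero at infinity there.
\end{enumerate}
Sectorial conditions of this type are used in \cite{DS,AN,GD}. Condition (H1) holds for all locally integrable completely monotone kernels and for $t^\gamma e^{-\kappa t}$, $\gamma>-1$. Put
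\[
P(s)=s(1+\widehat g(s))-\widehat c(s),\qquad Q(s)=1+\widehat a(s),\qquad h(s)=P(s)/Q(s).
\]
After increasing $s_0$, both $Q$ and $h(s)/s$ are as close to $1$ on $\Sigma$ as we wish. Then $h(\Sigma)$ avoids $(-\infty,0]$ and $\|(P-Q\A)^{-1}\|\le C/|s|$ on $\Sigma$. Let $\Upsilon$ consist of the two rays from $s_0+1$ with angles $\pm\vartheta_1$, $\pi/2<\vartheta_1<\vartheta$, oriented upwards. The resolvent operator is
\begin{equation}\label{res}
\R(t)=\frac1{2\pi i}\int_\Upsilon \frac{e^{st}}{Q(s)}\,(h(s)-\A)^{-1}\dd s,\qquad t>0.
\end{equation}
It is self-adjoint, compact and analytic for $t>0$. It is also exponentially bounded and strongly continuous with $\R(0)=\mathrm I$, and its Laplace transform is $(P-Q\A)^{-1}$; see \cite{DS,Pr}. We set $\R(t)=0$ for $t<0$.

A history $\psi$ produces the source
\[
F_\psi(t)=\int_{-\infty}^0[a(t-\sigma)\A+c(t-\sigma)]\psi(\sigma)\dd\sigma-\frac{\mathrm d}{\mathrm dt}\int_{-\infty}^0g(t-\sigma)\psi(\sigma)\dd\sigma .
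\]
For $\mathfrak B$ we take any set of histories with $F_\psi\in L^1_{\rm loc}([0,\infty);\X)$ that contains those which vanish on $(-\infty,0)$ and have arbitrary $\psi(0)\in\X$.

\begin{definition}
A mild solution of \eqref{P} on $[0,b]$ is a piecewise continuous extension $x$ of $\psi$ such that
\begin{equation}\label{mild}
\begin{split}
x(t)=\R(t)\psi(0)&+\int_0^t\R(t-\sigma)\big[u(\sigma)+F_\psi(\sigma)+f(\sigma,x_\sigma)\big]\dd\sigma\\
&+\sum_{k\ge1,\ t_k<t}\R(t-t_k)\big[\mathrm D_kx(t_k)+\mathrm E_kv_k\big].
\end{split}
\end{equation}
\end{definition}

Each jump enters \eqref{mild} as a Dirac source. The formula in \cite{GD} restarts $\R$ at $t_k$ instead. Since $\R$ is not a semigroup, restarting discards the memory of $(0,t_k)$, so we do not use that formula.

\begin{definition}
System \eqref{P} is \emph{future controllable} if, for all $\psi\in\mathfrak B$, $t_m<T<b$, $z\in C([T,b];\X)$ and $\epsilon>0$, there are $v_1,\dots,v_m$, a control $u\in L^2(0,b;\U)$ vanishing after $T$, and a corresponding mild solution with
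\[
\sup_{T\le t\le b}\|x(t)-z(t)\|<\epsilon.
\]
It is \emph{approximately controllable to rest} if this holds for $z=0$.
\end{definition}

\subsection{The wave equation}
Let $\Co(\tau)=\cos(\tau\sqrt{-\A})$. We use finite speed of propagation \cite{Si} and the Holmgren--John theorem \cite{Jo,Ho} in the following forms.
\begin{enumerate}
\item[(W1)] If $w\in\X$ is supported in a ball $B\subset\Omega$, then $\Co(\tau)w=0$ on $\omega$ for $|\tau|<d_\Omega(B,\omega)$.
\item[(W2)] If $w\in\X$ and $\Co(\tau)w=0$ on $\omega$ for $|\tau|<r$, then $w=0$ on $\{d_\Omega(\cdot,\omega)<r\}$.
\end{enumerate}
The spectral theorem gives
\begin{equation}\label{W}
W(\tau,p):=(p-\A)^{-1}\big[\cosh(\tau\sqrt p)-\Co(\tau)\big]=\int_0^\tau\frac{\sinh((\tau-\theta)\sqrt p)}{\sqrt p}\,\Co(\theta)\dd\theta .
\end{equation}
Hence $W(\tau,\cdot)$ is entire and $\|W(\tau,p)\|\le\tau^2e^{|\tau||\re\sqrt p|}$.

Let $L^*\in[0,\infty]$ be the infimum of those $r$ for which every eigenfunction $e$ of $\A$ has a representation
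\begin{equation}\label{ctrl}
e=\int_{-r}^r\Co(\tau)y(\tau)\dd\tau,\qquad y\in L^2(-r,r;\U).
\end{equation}
If the wave equation is exactly observable from $\omega$ in time $T_0$, as it is under the geometric control condition of \cite{BLR}, then $L^*\le T_0/2$.

\begin{lem}\label{oned}
We have $L^*\le L$ if $\Omega$ is an interval $J$, and also if $\Omega=J\times\Omega'$ and $\omega=\omega'\times\Omega'$ with $\omega'\subset J$.
\end{lem}

\begin{proof}
Let $\Omega=J$ and $r>L$. Extending $w$ by odd reflections, we have $2\Co(\tau)w(\xi)=w(\xi+\tau)+w(\xi-\tau)$. Cover $\overline J$ by finitely many intervals $J_i$ for which there are intervals $\omega_i\subset\omega$ with $|\eta-\xi|<r$ on $J_i\times\omega_i$. For $\eta\in J_i$,
\[
w(\eta)=\frac1{|\omega_i|}\int_{\omega_i}\big[2\Co(\eta-\xi)w(\xi)-w(2\xi-\eta)\big]\dd\xi .
\]
Thus $\|w\|\le C\|\Co(\cdot)w\|_{L^2((-r,r)\times\omega)}+\|\mathrm Kw\|$ with $\mathrm K$ compact. The observation map is injective by (W2), so the compact term can be dropped. The adjoint map is therefore onto, which gives \eqref{ctrl}.

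In a cylinder, restrict to $L^2(J)\otimes e'$, where $e'$ is a Dirichlet eigenfunction of $\Omega'$ with eigenvalue $-\lambda'$. Each frequency $k$ becomes $\sqrt{k^2+\lambda'}=k+o(1)$. This changes the observation map by a compact operator, so the same argument applies. Every eigenfunction of $\A$ is a finite sum of elements of such subspaces.
\end{proof}

\subsection{The critical length}
For $r\ge0$, let $\mathcal E_r$ be the set of entire functions $\Phi$ on $\mathbb C^2$ such that, for some $C$,
\[
|\Phi(s,p)|\le C(1+|s|+|p|)^C\,e^{C|\re s|+r|\re\sqrt p|}.
\]
Let $\mathcal P$ consist of the elements of $\mathcal E_0$ that do not depend on $p$. By the Paley--Wiener--Schwartz theorem \cite{Ho}, $\Phi\in\mathcal E_r$ if and only if
\begin{equation}\label{PW}
\Phi(s,p)=\iint\phi(t,\tau)\,e^{st}\cosh(\tau\sqrt p)\dd t\dd\tau
\end{equation}
for a compactly supported distribution $\phi$ that is even in $\tau$ and vanishes for $|\tau|>r$.

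\begin{definition}
A \emph{relation} is an entire function $\Phi\not\equiv0$ on $\mathbb C^2$ with $\Phi(s,h(s))=0$ for all $s\in\Sigma$. The \emph{critical length} of the kernels is
\[
\ell=\inf\{r\ge0:\ \mathcal E_r\text{ contains a relation}\},\qquad\inf\emptyset=\infty .
\]
\end{definition}

A relation in $\mathcal E_r$ is a convolution law, of finite duration and spatial radius $r$, that is obeyed by all the exponential solutions $e^{st\pm\xi\sqrt{h(s)}}$ of the memory equation. Our nondegeneracy condition says that no single mode obeys a law of finite duration.
\begin{enumerate}
\item[(H2)] For no $n$ is $P+\lambda_nQ$ a quotient of two functions in $\mathcal P$.
\end{enumerate}
It holds if no $P+\lambda_nQ$ extends meromorphically to $\mathbb C$. It fails if all three kernels are finite sums of exponentials. Theorem \ref{neg} shows that it is necessary for future controllability.

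\subsection{Controllability of the linear system}
The dual of $C([T,b];\X)$ consists of the $\X$-valued measures $\mu$ of bounded variation on $[T,b]$. For such a measure put
\[
\widetilde\mu(s)=\int e^{st}\dd\mu(t),\qquad Y_\mu(\sigma)=\int\R(t-\sigma)\dd\mu(t).
\]
The adjoint state $Y_\mu$ is analytic for $\sigma<T$ and zero for $\sigma>b$. For large $\re s$, Fubini's theorem gives
\begin{equation}\label{lap}
Q(s)\int_{-\infty}^be^{s\sigma}Y_\mu(\sigma)\dd\sigma=(h(s)-\A)^{-1}\widetilde\mu(s).
\end{equation}
The dual form of future controllability is the following property.
\begin{enumerate}
\item[(UC)] If $\mu$ is a measure on some $[T,b]$ and $Y_\mu(\sigma)|_\omega=0$ for all $\sigma<T$, then $\mu=0$.
\end{enumerate}

\begin{lem}\label{mode}
Assume \textnormal{(H2)}. If $\Pi_nY_\mu(\sigma)=0$ for all $\sigma<T$, then $\Pi_n\mu=0$.
\end{lem}

\begin{proof}
For $e$ in the range of $\Pi_n$, \eqref{lap} gives
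\[
\langle\widetilde\mu(s),e\rangle=(P+\lambda_nQ)(s)\int_T^be^{s\sigma}\langle Y_\mu(\sigma),e\rangle\dd\sigma.
\]
The left side and the integral belong to $\mathcal P$. By (H2), both vanish identically.
\end{proof}

\begin{lem}\label{key}
Assume \textnormal{(H2)}, and let $\mu\ne0$ violate \textnormal{(UC)}. There are $\alpha,\beta\in\mathcal P$ and an entire $\U$-valued function $K$ with $\|K(s)\|\le Ce^{C|\re s|}$ such that
\[
\Psi(s,p)=\big(p\alpha(s)-\beta(s)\big)\big[(p-\A)^{-1}\widetilde\mu(s)\big]\big|_\omega-K(s)
\]
satisfies $\Psi(s,h(s))=0$ on $\Sigma$. The residue of $\Psi(s,\cdot)$ at $-\lambda_n$ is $\rho_n(s)|_\omega$, where
\[
\rho_n=-(\lambda_n\alpha+\beta)\Pi_n\widetilde\mu,
\]
and $\rho_n\not\equiv0$ for some $n$.
\end{lem}

\begin{proof}
Let $H(s)=\int_T^be^{s\sigma}Y_\mu(\sigma)|_\omega\dd\sigma$. By \eqref{lap} and analytic continuation,
\begin{equation}\label{H}
\big[(h-\A)^{-1}\widetilde\mu\big]\big|_\omega=QH\quad\text{on }\Sigma.
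\end{equation}
If $H\equiv0$, take $\alpha=0$, $\beta=-1$ and $K=0$.

Otherwise choose $\varphi\in C_c^\infty(\omega)$ with $\alpha:=\langle H,\varphi\rangle\not\equiv0$, and put $\beta=\langle H,\A\varphi\rangle$. Pairing \eqref{H} with $(h-\A)\varphi$, which is supported in $\omega$, gives $\langle\widetilde\mu,\varphi\rangle=Q(h\alpha-\beta)$. Hence $\Psi(s,h(s))=0$ with $K=\langle\widetilde\mu,\varphi\rangle H$.

Since $\alpha\not\equiv0$, we have $\lambda_n\alpha+\beta\equiv0$ for at most one $n$. If all $\rho_n$ vanished, then $\mu=\Pi_n\mu$ for that $n$. For $\sigma<T$, $Y_\mu(\sigma)$ would lie in an eigenspace and vanish on $\omega$, so it would be zero. Lemma \ref{mode} would then give $\mu=0$.
\end{proof}

The function $\Psi$ vanishes on the graph of $h$, but it has poles on the spectrum. A wave control removes all of them but one.

\begin{thm}\label{wave}
If \textnormal{(H1)} and \textnormal{(H2)} hold and $L^*<\ell$, then \textnormal{(UC)} holds.
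\end{thm}

\begin{proof}
Suppose not. Take $\Psi$ and $n$ with $\rho_n\not\equiv0$ from Lemma \ref{key}, and choose $e$ in the range of $\Pi_n$ with $\langle\rho_n,e\rangle\not\equiv0$. Choose $r<\ell$ and $y$ satisfying \eqref{ctrl}, and put $V(p)=\int_{-r}^r\cosh(\tau\sqrt p)y(\tau)\dd\tau$. By \eqref{W},
\[
(p-\A)^{-1}V(p)=\frac e{p+\lambda_n}+\int_{-r}^rW(\tau,p)y(\tau)\dd\tau .
\]
Since $V(p)$ is supported in $\omega$, the function $\Phi(s,p)=(p+\lambda_n)\langle\Psi(s,p),V(p)\rangle$ equals
\[
(p\alpha-\beta)\Big[\langle\widetilde\mu,e\rangle+(p+\lambda_n)\int_{-r}^r\langle\widetilde\mu,W(\tau,p)y(\tau)\rangle\dd\tau\Big]-(p+\lambda_n)\langle K,V(p)\rangle .
\]
Thus $\Phi\in\mathcal E_r$. It vanishes for $p=h(s)$, and $\Phi(\cdot,-\lambda_n)=\langle\rho_n,e\rangle\not\equiv0$. So $\Phi$ is a relation and $\ell\le r$, a contradiction.
\end{proof}

The next theorem does not use wave controls. For $s\in\Sigma$, let $Z(s)$ be the set of those values outside $(-\infty,0]$ that $h$ takes at $s$ after analytic continuation along closed paths in $\mathbb C$.

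\begin{thm}\label{any}
Assume \textnormal{(H1)} and \textnormal{(H2)}. Each of the following conditions implies \textnormal{(UC)}.
\begin{enumerate}
\item[(i)] There is no relation.
\item[(ii)] For uncountably many $s\in\Sigma$, $\sum_{p\in Z(s)}|\re\sqrt p|/(1+|p|)=\infty$.
\item[(iii)] There is $r>L$ with the following property. For uncountably many $s\in\Sigma$ there is an entire function $S$ whose zeros are simple and lie in $Z(s)$, and which satisfies, for some $C$,
\begin{equation}\label{low}
|S(p)|\ge C^{-1}(1+|p|)^{-C}e^{r|\re\sqrt p|}
\end{equation}
on $(-\infty,0]$ and on a sequence of annuli $R_j\le|p|\le R_j+1$, $R_j\to\infty$.
\end{enumerate}
In cases \textnormal{(i)} and \textnormal{(ii)}, $\ell=\infty$.
\end{thm}

\begin{proof}
Suppose that (UC) fails, and take $\Psi$ and an index $N$ with $\rho_N\not\equiv0$ from Lemma \ref{key}. Let $D$ be an entire function whose zeros are the points $-\lambda_n$, all simple. For $\varphi\in\U$, the function $D(p)\langle\Psi(s,p),\varphi\rangle$ is entire and vanishes on the graph of $h$. For a suitable $\varphi$ it is not identically zero, which contradicts (i).

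The vanishing persists under analytic continuation of $h$, so $\Psi(s,\cdot)=0$ on $Z(s)$. Since $\rho_N$ has at most countably many zeros, in cases (ii) and (iii) we may fix one of the given points $s$ with $\rho_N(s)\ne0$.

Assume (ii). For real $v\neq0$, the function $\zeta\langle(\zeta^2-\A)^{-1}v,v\rangle$ has positive real part on $\re\zeta>0$, so it is a quotient of bounded holomorphic functions there. By polarization, so is $\langle\Psi(s,\zeta^2),\varphi\rangle$. Its zeros violate the Blaschke condition. Hence $\Psi(s,\cdot)\equiv0$, which contradicts $\rho_N(s)|_\omega\ne0$. If $\Phi\in\mathcal E_r$ vanishes on the graph of $h$, the same argument applies to the bounded function $e^{-r\zeta}(1+\zeta)^{-2C}\Phi(s,\zeta^2)$ for uncountably many $s$. It gives $\Phi\equiv0$, so $\ell=\infty$.

Assume (iii), and let $0<\delta<r-L$. Choose an even $\eta\in C_c^\infty(-\delta,\delta)$ such that $M(p)=\int\eta(\tau)\cosh(\tau\sqrt p)\dd\tau$ is nonzero at $-\lambda_N$. For every $k$ we have $|M(p)|\le C_k(1+|p|)^{-k}e^{\delta|\re\sqrt p|}$. Only $O(R^{d/2})$ of the $\lambda_n$ lie below $R$. Hence the $j$th annulus contains a circle centred at $0$ on which $\|\Psi(s,p)\|\le CR_j^{1+d/2}$. For $|\tau|<r-\delta$, by \eqref{low}, the integrals of
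\[
\cosh(\tau\sqrt p)\,\frac{M(p)}{S(p)}\,\Psi(s,p)
\]
over these circles tend to zero. The zeros of $S$ are cancelled by zeros of $\Psi(s,\cdot)$, so the only poles are the points $-\lambda_n$. The residue theorem gives
\[
\Co(\tau)w\big|_\omega=0\quad(|\tau|<r-\delta),\qquad\text{where }\ w=\sum_n\frac{M(-\lambda_n)}{S(-\lambda_n)}\rho_n(s)\in\X .
\]
By (W2), $w=0$. This contradicts $\Pi_Nw\ne0$.
\end{proof}

Conversely, a relation of small radius yields an adjoint state that vanishes on $\omega$.

\begin{thm}\label{obs}
Assume \textnormal{(H1)}, \textnormal{(H2)} and $L>(q+1)\ell$. Let $0=\sigma_0<\sigma_1<\dots<\sigma_q<T$. There are $b>T$ and a real $\varrho\in C_c^\infty((T,b);\X)$ such that $Y=Y_{\varrho\,\mathrm dt}$ satisfies
\[
Y(\sigma)|_\omega=0\quad(\sigma\in\mathbb R),\qquad Y(\sigma_1)=\dots=Y(\sigma_q)=0,\qquad Y(0)\ne0 .
\]
\end{thm}

\begin{proof}
Choose $r>\ell$ with $R:=(q+1)r<L$, a ball $B\subset\Omega$ with $d_\Omega(B,\omega)>R$, and $0\ne\chi\in C_c^\infty(B)$. Some $\mathcal E_{r'}$ with $r'<r$ contains a relation. Mollifying its distribution and translating it in $t$ multiplies the relation by a nonzero entire function. We thus obtain a relation $\Phi$ of the form \eqref{PW} with $\phi\in C_c^\infty((T,\infty)\times(-r,r))$ even in $\tau$. Put
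\[
\varrho_\phi(t)=\int\phi(t,\tau)\Co(\tau)\chi\dd\tau,
\]
and let $Y_\phi$ be the adjoint state of $\mu=\varrho_\phi\,\mathrm dt$.

\textbf{Step 1:} \emph{$Y_\phi$ vanishes on $\omega$.} Subtract $\Phi(s,h(s))\chi=0$ from $\widetilde\mu(s)$ and use \eqref{W}. This gives
\[
(h(s)-\A)^{-1}\widetilde\mu(s)=-\iint\phi(t,\tau)e^{st}\,W(\tau,h(s))\chi\dd t\dd\tau .
\]
The right side vanishes on $\omega$ by \eqref{W} and (W1). As $Y_\phi$ is continuous, \eqref{lap} gives $Y_\phi(\sigma)|_\omega=0$ for all $\sigma$. This step needs only that $\phi$ be supported in $|\tau|<R$.

\textbf{Step 2:} \emph{$\varrho_\phi\ne0$.} Suppose otherwise, and choose $t$ with $\phi_0=\phi(t,\cdot)\ne0$. For $\varphi\in\U$ let $w(\tau)=\langle\Co(\tau)\chi,\varphi\rangle$. Applying $\Co(\theta)$ to $\varrho_\phi(t)=0$ and using that $\phi_0$ is even, we get $\phi_0*w=0$. Since $w=0$ on $[-r,r]$, the function $\phi_0*(w1_{(0,\infty)})$ equals $\phi_0*w$ on $[0,\infty)$ and vanishes on $(-\infty,0)$. So it is zero. Taking Laplace transforms gives $w=0$ on $(0,\infty)$, hence everywhere. Then (W2) gives $\chi=0$, a contradiction.

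\textbf{Step 3:} \emph{The symbol of $Y_\phi$.} For $\sigma<T$ define
\[
y(\sigma,p)=\frac1{2\pi i}\int_\Upsilon e^{-s\sigma}\frac{\Phi(s,p)-\Phi(s,h(s))}{Q(s)(h(s)-p)}\dd s .
\]
By the scalar form of \eqref{W}, the integrand is entire in $p$ and bounded by
\[
C\exp\big((T-\sigma)\re s+C|s|^{1/2}+r|\re\sqrt p|\big).
\]
Hence $y(\sigma,\cdot)$ is entire and $|y(\sigma,p)|\le C_\sigma e^{r|\re\sqrt p|}$. From $\Phi(s,h(s))=0$, \eqref{res} and Fubini's theorem,
\begin{equation}\label{sym}
\Pi_nY_\phi(\sigma)=y(\sigma,-\lambda_n)\Pi_n\chi\qquad\text{for all }n.
\end{equation}

\textbf{Step 4:} \emph{The conditions at $\sigma_k$.} By Step 2 there is $N$ with $\Pi_N\varrho_\phi\ne0$; in particular $\Pi_N\chi\neq0$. We claim that the functions $\delta\mapsto y(\sigma_k-\delta,-\lambda_N)$, $0\le k\le q$, are linearly independent on $[0,\infty)$. Suppose that their combination with coefficients $c_k$ vanishes. The measure $\sum_kc_k\Pi_N\varrho_\phi(t+\sigma_k)\dd t$ is supported in $(0,\infty)$, and by \eqref{sym} its adjoint state vanishes on $(-\infty,0]$. By Lemma \ref{mode} the measure is zero. Thus $\sum_kc_ke^{-s\sigma_k}\Pi_N\widetilde\mu(s)\equiv0$, and all $c_k$ vanish.

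We can therefore choose $\delta_0,\dots,\delta_q\ge0$ such that the matrix $[y(\sigma_k-\delta_i,p)]_{k,i=0}^q$ is invertible at $p=-\lambda_N$. Let $\theta_i(p)$ be the cofactor of its entry $(0,i)$, with $\theta_0=1$ if $q=0$. Then $|\theta_i(p)|\le Ce^{qr|\re\sqrt p|}$. Consequently
\[
\Phi'(s,p)=\Phi(s,p)\sum_{i=0}^q\theta_i(p)e^{s\delta_i}
\]
has the form \eqref{PW} with some $\phi'\in C_c^\infty((T,b)\times(-R,R))$, for $b$ large. It vanishes on the graph of $h$, so $Y_{\phi'}|_\omega=0$ by Step 1. Formula \eqref{sym} holds for $\phi'$ with the symbol $\sum_i\theta_i(p)y(\sigma-\delta_i,p)$. At $\sigma=\sigma_k$, $k\ge1$, this is a determinant with two equal rows. At $\sigma=0$ and $p=-\lambda_N$ it is nonzero. Since $\R$ is real, the real or the imaginary part of $\varrho_{\phi'}$ has all the required properties.
\end{proof}

\section{\textbf{Approximate controllability of semilinear systems}}

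As in \cite{GD}, we assume that the nonlinearity is bounded.
\begin{enumerate}
\item[(H3)] For each $\psi\in\mathfrak B$ and $b>0$, the map $x\mapsto f(\cdot,x_{(\cdot)})$ is continuous from the piecewise continuous extensions of $\psi$, with the uniform norm on $[0,b]$, into $L^1(0,b;\X)$. Moreover $\|f(t,x_t)\|\le m_f(t)$ for a fixed $m_f\in L^1_{\rm loc}[0,\infty)$.
\end{enumerate}

\begin{thm}\label{pos}
Assume \textnormal{(H1)}, \textnormal{(H3)} and \textnormal{(UC)}. Then \eqref{P} is future controllable, with $v_1=\dots=v_m=0$. The control $u$ may also be replaced by finitely many additional impulses with values in $\U$, at instants in $(t_m,T)$; their number depends on the data and the accuracy.
\end{thm}

\begin{proof}
\textbf{Step 1:} Let $\mathcal U$ be either $L^2(t_m,T;\U)$ or the space of finite sums of $\U$-valued Dirac masses in $(t_m,T)$, and let $\Lambda u=\R*u$. If a measure $\mu$ on $[T,b]$ annihilates $\Lambda\mathcal U$, then $Y_\mu|_\omega=0$ on $(t_m,T)$. By analyticity this holds on $(-\infty,T)$, so $\mu=0$. Hence the restrictions to $[T,b]$ of the functions $\Lambda u$ are dense in $C([T,b];\X)$.

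\textbf{Step 2:} For $F\in L^1(0,b;\X)$, let $\mathcal SF$ solve \eqref{mild} with $u=0$, $v_k=0$ and $f$ replaced by $F$. The jumps are determined one after another, so $\mathcal SF$ is a continuous affine function of $\R*F$. The operators $\R(t)$ are compact and norm continuous for $t>0$. By the Arzel\`a--Ascoli theorem, $\{\R*F:\|F(t)\|\le m_f(t)\}$ is relatively compact in $C([0,b];\X)$. Therefore the uniform closure $\mathcal K$ of $\{\mathcal SF:\|F(t)\|\le m_f(t)\}$ is compact and convex.

\textbf{Step 3:} Cover $\mathcal K$ by finitely many balls of radius $\epsilon/2$ with centres $w_i\in\mathcal K$, and let $(\eta_i)$ be a subordinate continuous partition of unity. By Step 1 there are $u_i\in\mathcal U$ with $\|w_i+\Lambda u_i-z\|_{C([T,b];\X)}<\epsilon/2$. For $w\in\mathcal K$ put
\[
u^w=\sum_i\eta_i(w)u_i,\qquad x^w=w+\Lambda u^w.
\]
Then $\|x^w-z\|_{C([T,b];\X)}<\epsilon$. The map $w\mapsto\mathcal Sf(\cdot,x^w_{(\cdot)})$ is continuous from $\mathcal K$ into itself, so it has a fixed point $w$ by Schauder's theorem. Since $\Lambda u^w=0$ on $[0,t_m]$, the function $x^w$ satisfies \eqref{mild} with the control $u^w$.
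\end{proof}

\begin{thm}\label{neg}
Assume \textnormal{(H1)} and \textnormal{(H3)}.
\begin{enumerate}
\item[(i)] If \textnormal{(H2)} fails, then \eqref{P} is not future controllable, even when $\omega=\Omega$.
\item[(ii)] If \textnormal{(H2)} holds and $L>(q+1)\ell$, then \eqref{P} is not future controllable. If also $f=0$, it is not approximately controllable to rest. Both failures occur for every $T>t_m$ and a suitable $b$, even if $u$ is allowed to act on all of $(0,b)$.
\end{enumerate}
\end{thm}

\begin{proof}
(ii) Apply Theorem \ref{obs}, with $\sigma_1,\dots,\sigma_q$ the instants of the nonlocal impulses, and pair \eqref{mild} with $\varrho$. The control and the local impulses contribute nothing because $Y|_\omega=0$. The other impulses contribute nothing because $Y(\sigma_k)=0$. So every mild solution satisfies
\begin{equation}\label{inv}
\int_T^b\langle x(t),\varrho(t)\rangle\dd t=\langle\psi(0),Y(0)\rangle+\int_0^b\langle F_\psi(\sigma)+f(\sigma,x_\sigma),Y(\sigma)\rangle\dd\sigma .
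\end{equation}
The right side is bounded independently of the controls. Hence a large multiple of $\varrho$ cannot be approximated. If $f=0$, take $\psi=0$ on $(-\infty,0)$ and $\psi(0)=Y(0)$. Then \eqref{inv} gives $\sup_{[T,b]}\|x\|\ge\|Y(0)\|^2/\|\varrho\|_{L^1}>0$ for all controls.

(i) Let $P+\lambda_nQ=\alpha_1/\alpha_2$ with nonzero $\alpha_j\in\mathcal P$. After multiplying both by a common factor, we may assume that $\alpha_j(s)=\int e^{st}k_j(t)\dd t$ with $k_j\in C_c^\infty(T,b)$. Let $e$ be a real eigenfunction in the range of $\Pi_n$. By \eqref{lap}, the adjoint state of $k_1e\dd t$ is $k_2e$, which vanishes before $T$. So \eqref{inv} holds for all controls that stop at $T$, with $\varrho$ a nonzero real or imaginary part of $k_1e$. We conclude as before.
\end{proof}

\begin{thm}\label{main}
Assume \textnormal{(H1)} and \textnormal{(H3)}, and let all impulses be local. Let $\Omega$ be an interval and $\omega$ any nonempty open subset, or let $(\Omega,\omega)$ be a cylindrical pair as in Lemma \ref{oned}. Suppose that $L\ne\ell$. Then \eqref{P} is future controllable if and only if \textnormal{(H2)} holds and
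\[
L<\ell .
\]
If \textnormal{(H2)} holds and $f=0$, the same inequality is necessary and sufficient for approximate controllability to rest.
\end{thm}

\begin{proof}
Sufficiency follows from Lemma \ref{oned} and Theorems \ref{wave} and \ref{pos}. Necessity is Theorem \ref{neg} with $q=0$.
\end{proof}

\section{\textbf{Application}}

In this section $\Omega$ is any bounded domain in $\mathbb R^d$ and $f$ satisfies (H3).

\subsection{A material with a prescribed critical length}
For $0<\ell_0<\infty$ take $a=c=0$ and
\begin{equation}\label{ker}
g(t)=\frac2{\ell_0^2}\int_2^\infty e^{-\kappa t}\,\frac{\arcosh(\kappa-1)}\kappa\dd\kappa .
\end{equation}
This kernel is integrable and completely monotone, and it is $O(e^{-2t})$ at infinity.

\begin{thm}\label{ex}
The kernel \eqref{ker} satisfies \textnormal{(H1)} and \textnormal{(H2)}, and $\ell=\ell_0$. System \eqref{P} is future controllable if $L<\ell_0$. If $L>\ell_0$ and the impulses are local, it is not future controllable, and for $f=0$ it is not approximately controllable to rest.
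\end{thm}

\begin{proof}
\textbf{Step 1:} The function $\arcosh^2(1+s)$ is holomorphic outside $(-\infty,-2]$, vanishes at $0$, and is $O(\log^2|s|)$ at infinity. Its boundary values at $-\kappa\pm i0$, $\kappa>2$, are $(\arcosh(\kappa-1)\pm i\pi)^2$. Cauchy's formula gives
\[
\frac{\arcosh^2(1+s)}s=\int_2^\infty\frac{2\arcosh(\kappa-1)}{\kappa(s+\kappa)}\dd\kappa=\ell_0^2\,\widehat g(s).
\]
Thus (H1) holds, $Q=1$, and $h(s)=s+\ell_0^{-2}\arcosh^2(1+s)$. The jump across the cut gives (H2).

\textbf{Step 2:} The entire function $\Phi_0(s,p)=\cosh(\ell_0\sqrt{p-s})-1-s$ is a relation. The numbers $\sqrt{p-s}\pm\sqrt p$ have product $-s$, so one of them has modulus at most $|s|^{1/2}$. Therefore
\begin{equation}\label{sq}
\big|\,|\re\sqrt{p-s}|-|\re\sqrt p|\,\big|\le|s|^{1/2}.
\end{equation}
Let $G(s)=\prod_{j\ge1}\sinh(sj^{-3/2})/(sj^{-3/2})$. From $|\sinh w/w|\le e^{|\re w|}\min(1,1/|w|)$ we get $|G(s)|\le C\exp\big(C|\re s|-(|s|/e)^{2/3}\big)$. Hence $G\Phi_0\in\mathcal E_{\ell_0}$ and $\ell\le\ell_0$. Theorem \ref{neg} now gives the negative statements.

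\textbf{Step 3:} Fix a positive $s\in\Sigma$ and write $1+s=\cosh\theta$ with $\theta>0$. The zeros of $S=\Phi_0(s,\cdot)$ are
\[
p_j=s+\ell_0^{-2}(\theta+2\pi ij)^2,\qquad j\in\mathbb Z .
\]
They are simple and lie outside $(-\infty,0]$. Continuing $h$ along the ellipse $\eta\mapsto\cosh(\theta+i\eta)-1$ shows that they all belong to $Z(s)$.

For $p\le0$ we have $|S(p)|\ge s$. Next, $|\cosh w-\cosh\theta|\ge C^{-1}e^{|\re w|}$ whenever $w$ has distance at least $1$ from $\pm\theta+2\pi i\mathbb Z$. Let $R_j=((2j+1)\pi/\ell_0)^2$. On the annulus $R_j\le|p|\le R_j+1$, the number $w=\ell_0\sqrt{p-s}$ has modulus $(2j+1)\pi+o(1)$, so it has this property for large $j$. Together with \eqref{sq}, this proves \eqref{low} with $r=\ell_0$.

By Theorem \ref{any}(iii), (UC) holds whenever $L<\ell_0$, and Theorem \ref{pos} applies. Finally, if $\ell<\ell_0$, a pair $(\Omega,\omega)$ with $\ell<L<\ell_0$ would contradict Theorem \ref{obs} with $q=0$. So $\ell=\ell_0$.
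\end{proof}

For a fixed body and control region with $0<L<\infty$, controllability is therefore lost when the amplitude $2/\ell_0^2$ in \eqref{ker} exceeds $2/L^2$.

\subsection{The example of Gupta and Dabas}
Take the kernels and impulses of the example in \cite{GD},
\[
g(t)=t^\gamma e^{-\kappa t},\qquad a=0,\qquad c(t)=e^{-\nu t},\qquad\mathrm D_k=\mathrm E_k=-\mathrm I,
\]
with $0<\gamma<1$ and $\kappa,\nu>0$. We let $u$ act in a set $\omega$ that is not dense in $\Omega$, so that $L>0$. Here $Q=1$ and
\[
h(s)=s-\frac1{s+\nu}+\frac{\Gamma(1+\gamma)\,s}{(s+\kappa)^{1+\gamma}} .
\]
The branch point at $-\kappa$ gives (H2). If $\gamma=k/n$ is rational, the polynomial
\[
\big[(p-s)(s+\nu)+1\big]^n(s+\kappa)^{n+k}-\big[\Gamma(1+\gamma)\,s(s+\nu)\big]^n
\]
is a relation. So $\ell=0$, and Theorem \ref{neg} applies for any number of impulses, although they act on all of $\Omega$.

If $\gamma$ is irrational, continuation around $-\kappa$ multiplies the last term of $h$ by the numbers $e^{2\pi ij\gamma}$. Then $Z(s)$ accumulates at $h(s)$, so Theorem \ref{any}(ii) applies and $\ell=\infty$. Hence \emph{this system is future controllable if and only if $\gamma$ is irrational}.

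\subsection{Continuous relaxation spectra}
Let $g=c=0$ and $a(t)=\int_0^\infty e^{-\kappa t}\rho(\kappa)\dd\kappa$, where $0\le\rho\in L^1$ and $\rho\neq0$. Then (H1) holds and $\im Q<0$ in the upper half-plane. By the Stieltjes inversion formula, $Q$ has no meromorphic extension to $\mathbb C$, so (H2) holds. In both of the following cases $\ell=\infty$, and \eqref{P} is future controllable from every $\omega$.

First let $\rho=1_{[1,2]}$. Then $Q=1+\log\frac{s+2}{s+1}$. For positive $s\in\Sigma$, the set $Z(s)$ contains the numbers $s/(Q(s)+2\pi ij)$, $j\in\mathbb Z$. Their square roots have real parts of order $|j|^{-1/2}$, so Theorem \ref{any}(ii) applies.

Next let $\rho$ be positive, H\"older continuous and nowhere analytic on some open interval $I$. Then $h=s/Q$ extends continuously to $-I$ from the upper half-plane. Suppose that $\Phi$ is a relation. Replacing it by one of its derivatives in $p$, we may assume that $\partial_p\Phi(s,h(s))\not\equiv0$. This function cannot have zero boundary values on all of $-I$. By the implicit function theorem, $h(-\kappa+i0)$ is analytic near some point of $I$. Then so is $\rho(\kappa)=-\pi^{-1}\im Q(-\kappa+i0)$, a contradiction. So Theorem \ref{any}(i) applies.

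\section{\textbf{Concluding remarks and future scope}}

Under (H1)--(H3) and with local impulses, the kernels determine a length $\ell$ such that a body extending farther than $\ell$ from the control region is not future controllable. This bound is sharp for all such kernels on intervals and cylindrical pairs, and for the kernels \eqref{ker} in all bounded domains. The example of \cite{GD} shows that $\ell$ does not depend continuously on the kernel.

We have not decided the case $L=\ell$. For a general kernel in a general domain, the range $L\le\ell\le L^*$ remains open unless Theorem \ref{any} applies. We also do not know whether the factor $q+1$ in Theorem \ref{neg} is needed, that is, whether impulses acting on the whole body can extend the range of a localized control.

\end{document}
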